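# LENGTH SPACES ADMITTING AN ENTIRE POTENTIAL FUNCTION: A CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

In the method of potential functions the potential is usually written down directly as a function of the distance. It is determined here when this is legitimate, under two assumptions: the input space is a length space, and the potential is a nonconstant entire function of the squared distance. It is proved that such a potential is positive definite only if the space embeds isometrically in a Hilbert space, a sphere, a real, complex or quaternionic projective space (all of finite or infinite dimension), or the Cayley plane. The ambient space can be chosen so that the potential stays positive definite on all of it. No smoothness, homogeneity, compactness or finite dimensionality of the input space is assumed.

It follows that these are exactly the length spaces in which the error-correction algorithm, with some entire potential, converges for all disjoint finite classes, or for all disjoint compact classes. In any other length space, every entire potential errs forever on some finite classes.

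## 1. Statement of the Problem

**1. Potentials prescribed through the distance.** Aizerman, Braverman and Rozonoer [1] proved convergence of their learning algorithm for potentials of the form

$$K(x,y)=\sum_i\lambda_i^2\varphi_i(x)\varphi_i(y).\tag{1}$$

For practical work they recommended a shortcut. One ignores the system $\varphi_i$, takes the distance $R(x,y)$ carried by the input space $X$, and uses a simple function of it, such as $e^{-\alpha R^2}$ or $(\sin\alpha R)/\alpha R$.

Their theorems cover this shortcut only when $K$ is *positive definite*, meaning that all matrices $(K(x_i,x_j))$ are positive semidefinite. We say *strictly* positive definite if these matrices are also nonsingular for distinct points. We ask which spaces permit the shortcut, and with which functions.

**2. Basic assumptions.** We assume that $X$ has more than one point and is a *length space*: the distance between two points is the infimum of the lengths of paths joining them. Examples are normed function spaces, connected Riemannian and Finsler manifolds, polyhedra and networks.

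We call $K=f(R)$ an *entire potential* if $f$ is a nonconstant even entire function, real on the real axis. Equivalently, $K$ is a nonconstant, everywhere convergent real power series in $R^2$. This class contains both examples above, all nonconstant even band-limited profiles, and, as section 7 shows, all nonconstant continuous functions of the distance for which (1) is a finite sum.

**3. Model spaces.** The *flat models* are the real Hilbert spaces. The *curved models* are the following spaces of diameter $\pi$, and their rescalings:

- the unit sphere of a real Hilbert space, with the angle as distance;
- the space of lines in a real, complex or quaternionic Hilbert space, with $\cos(R/2)=|\langle\xi,\eta\rangle|$ for unit vectors $\xi,\eta$ spanning the lines;
- the Cayley projective plane with its symmetric metric.

The Hilbert spaces may have any finite or infinite dimension. We shall prove that every positive definite entire potential on a length space is the restriction of one on a model.

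**4. Earlier work.** The admissible functions on Hilbert spaces and spheres were found by Schoenberg [2]. For finite-dimensional projective spaces see Gangolli [3]. In these results the space is given in advance.

The inverse question has been studied mostly for the Gaussian. A geodesic space is flat if $e^{-\alpha R^2}$ is positive definite for all $\alpha$ [4, 5]. Every individual $\alpha$ is excluded on closed manifolds that are not simply connected [6], and on compact and many noncompact symmetric spaces [7]. The general case of one $\alpha$ is stated as open in [7].

A related line of work concerns smooth submanifolds of finite-dimensional spaces whose geodesics are congruent curves. Those with planar geodesics were classified by Little and Sakamoto [8]. Sakamoto [9] showed that closed manifolds embedded in a sphere with congruent helical geodesics are Blaschke manifolds, and a recent preprint [10] announces that closed Blaschke manifolds are rank-one symmetric spaces. Szabó [11] classified compact simply connected harmonic manifolds by representing their geodesics as circles, and we also pass through such a representation. All these works begin with a smooth manifold. We use none of their results, and must recover the whole structure from the metric.

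## 2. The Algorithm and the Principal Theorems

Let $A,B\subset X$ be disjoint, and put $y(x)=1$ on $A$ and $y(x)=-1$ on $B$. The algorithm of [1] starts from $K_0=0$. When a point $x^*$ is shown and $y(x^*)K_r(x^*)\le0$, it records an error and puts

$$K_{r+1}=K_r+y(x^*)K(\cdot,x^*).$$

Otherwise $K_{r+1}=K_r$. We say that it *converges* for $A,B$ if it makes finitely many errors on every sequence from $A\cup B$.

**Theorem 1.** *Let $X$ be a length space and $f(R)$ an entire potential. Then $f(R)$ is positive definite on $X$ if and only if $X$ is isometric to a subset of a model $M$ on the whole of which $f(R)$ is positive definite. If $f$ is not periodic, $M$ can be taken flat. If $f$ is periodic, $M$ can be taken to be a curved model or the line.*

**Theorem 2.** *For a length space $X$ the following are equivalent:*

*a) with some entire potential the algorithm converges for all disjoint finite $A,B$;*

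*b) with some entire potential it converges for all disjoint compact $A,B$;*

*c) $X$ is isometric to a subset of a model.*

*If c) fails, then for every entire potential there are finite classes, and a distribution on them, for which the error probability of $K_r$ exceeds a fixed positive constant for every $r$ and every teaching sequence.*

The proof of theorem 1 occupies sections 3–6. We continue geodesics to complex values of the parameter and obtain an exact law of cosines in $X$. For nonperiodic $f$ it is the Euclidean law. For periodic $f$ it allows the points of $X$ to be multiplied, and they generate a Jordan algebra. We first deduce theorem 2.

**Proof of theorem 2.** Suppose $\sum c_ic_jK(x_i,x_j)<0$, with distinct $x_i$ and nonzero $c_i$. We use a standard argument on copositive matrices [12]. Put $y_i=\operatorname{sign}c_i$ and $H_{ij}=y_iy_jK(x_i,x_j)$. Let the probability vector $\beta$ minimize $\beta^TH\beta$, with value $-\mu<0$. Then $(H\beta)_i=-\mu$ whenever $\beta_i>0$.

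Keep only these points, with classes given by $y_i$. After $k$ corrections,

$$\sum_i\beta_iy_iK_r(x_i)=-\mu k,\qquad |K_r(x_i)|\le k\max|H_{ij}|.$$

So the error probability under $\beta$ is always at least $\mu/\max|H_{ij}|$, and cyclic presentation gives infinitely many errors. With theorem 1 this proves that a) implies c), and also the last assertion.

Assume c). On a flat model take $K=e^{-R^2}$, and on a curved model of diameter $\pi$ take $K=e^{\cos R-1}$. The second potential is also a Gaussian in a Hilbert space, since $1-\cos R$ is proportional to the squared distance between unit vectors or between rank-one projections. The linear combinations of translates of a Gaussian are uniformly dense in the continuous functions on any compact subset of a Hilbert space [13]. Disjoint compact classes are therefore separated with a positive margin, and the Novikoff estimate in theorem 1 of [1] gives b). Clearly b) implies a). Q.E.D.

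## 3. Geodesics in the Linearization Space

The "if" part of theorem 1 is obvious. Assume from now on that $K=f(R)$ is positive definite on $X$.

A *geodesic* will mean an isometric map $\gamma:[0,\ell]\to X$ with $\ell>0$. The metric ultrapower of a length space contains that space, and any two of its points are joined by a geodesic [14]. Positive definiteness passes to the ultrapower by continuity. We may therefore assume that any two points of $X$ are joined by a geodesic.

We have $f(0)>0$, since otherwise $K\equiv0$ and $f$ vanishes on an interval. Normalize $f(0)=1$. Write $K(x,y)=(\varphi(x),\varphi(y))$, where $\varphi$ maps $X$ into a real Hilbert space $Z$, the linearization space. We extend the scalar product bilinearly to the complexification of $Z$.

Restricting $K$ to a geodesic shows that $f$ is positive definite on an interval. By Krein's extension theorem [15], $f$ agrees near $0$ with the characteristic function of a symmetric probability measure $m$. If a characteristic function agrees near $0$ with an entire function, its Fourier integral converges to that function in the whole plane [16]. Hence

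$$f(z)=\int\cos(\xi z)\,dm(\xi),\qquad z\in\mathbb C.$$

In particular $\kappa=-f''(0)>0$, and $f(iy)$ is strictly increasing for $y\ge0$.

Every period $c$ of $f$ is real, because $c-\bar c$ is also a period. In the *nonperiodic case* put $g(r)=r^2$. In the *periodic case* rescale the metric so that the least period is $2\pi$, and put $g(r)=\cos r$. In both cases

$$f=Q\circ g,\qquad Q\text{ entire and nonconstant}.$$

**Lemma 1.** *For each geodesic $\gamma$, the curve $\varphi(\gamma(t))$ extends to an entire vector function $\Phi_\gamma$, real for real arguments, with*

$$\|\Phi_\gamma(z)\|^2=f(2i\operatorname{Im}z).\tag{2}$$

*In the periodic case $\Phi_\gamma$ has period $2\pi$.*

**Proof.** We use the screw-line representation of von Neumann and Schoenberg [17]. The functions $e_z(\xi)=e^{iz\xi}$ form an entire curve in $L^2(m)$ satisfying (2). By the identity theorem this curve lies in the closed span of the $e_t$, $0\le t\le\ell$. These $e_t$ have the same scalar products as the $\varphi(\gamma(t))$, so a linear isometry carries the former to the latter. Let $\Phi_\gamma(z)$ be the image of $e_z$. It is real on $[0,\ell]$, hence on $\mathbb R$. In the periodic case $m$ is concentrated on the integers. Q.E.D.

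Call the unit vector $u_\gamma=\Phi_\gamma'(0)/\sqrt\kappa$ the *direction* of $\gamma$. Let $T_p$ be the linear span of the directions of the geodesics leaving $p$. Let $P_p$ be the orthogonal projection onto its closure.

**Lemma 2.** *Let $\sigma,\tau$ leave $p$, and put $a=(u_\sigma,u_\tau)$. For small $t>0$,*

$$\frac{\partial}{\partial s}R(\sigma(s),\tau(t))\Big|_{s=0+}=-a.\tag{3}$$

*Moreover, for all $p,q\in X$,*

$$\kappa\|P_p\varphi(q)\|^2=f'(R(p,q))^2.\tag{4}$$

**Proof.** Write $f(r)=F(r^2)$. Since $F'(0)=-\kappa/2$, the function $F$ has a holomorphic inverse near $F(0)=1$. By (2), the derivatives of $\Phi_\gamma$ near the real axis have bounds independent of $\gamma$. Consequently there are $r_0,C>0$, depending only on $f$, with two properties.

First, for any two geodesics with a common origin and $s,t\le r_0$,

$$R^2(\sigma(s),\tau(t))=s^2+t^2-2st(a+\theta),\qquad|\theta|\le C(s+t).\tag{5}$$

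Indeed, the left side is $F^{-1}\big((\Phi_\sigma(s),\Phi_\tau(t))\big)$. This is holomorphic and bounded in a fixed bidisc, equals $s^2$ and $t^2$ on the axes, and has mixed derivative $-2a$ at the origin.

Second, $R^2(x,\gamma(t))$ has second derivative at least $1$ wherever $R(x,\gamma(t))\le r_0$. Indeed, the second derivative of $F^{-1}\big((\varphi(x),\Phi_\gamma(t))\big)$ is uniformly Lipschitz in $\varphi(x)$ and equals $2$ at $x=\gamma(t)$.

The second property makes midpoints continuous. Let $x_n\to x$ and $y_n\to y$, with $R(x,y)\le r_0/10$. Let $w$ and $w_n$ be midpoints of $x,y$ and of $x_n,y_n$, and let $o_n$ be a midpoint of a geodesic from $w$ to $w_n$. Both $R^2(x,o_n)$ and $R^2(y,o_n)$ are at most

$$\tfrac14R^2(x,y)+o(1)-\tfrac18R^2(w,w_n).$$

The triangle inequality forces $w_n\to w$.

Fix $0<t\le r_0/10$ in the domain of $\tau$. Let $\tau_s$ be a geodesic from $\sigma(s)$ to $\tau(t)$, of length $\ell_s$. Repeated bisection gives $\tau_s(2^{-j}\ell_s)\to\tau(2^{-j}t)$ as $s\to0$, for every $j$. The second derivatives of the curves $\Phi$ are uniformly bounded, so $u_{\tau_s}\to u_\tau$.

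Fix $0<\varepsilon<t$. Apply (5) at $p$ to $\sigma,\tau$, and at $\sigma(s)$ to the reversed $\sigma$ and $\tau_s$. As $s\to0$,

$$\ell_s\le R(\sigma(s),\tau(\varepsilon))+t-\varepsilon=t-s(a+O(\varepsilon))+o(s),$$

$$t\le R(p,\tau_s(\varepsilon))+\ell_s-\varepsilon=\ell_s+s(a+O(\varepsilon))+o(s).$$

Since $\varepsilon$ is arbitrary, (3) follows.

Differentiating $K(\sigma(s),\tau(t))$ now gives $\sqrt\kappa\,(u_\sigma,\Phi_\tau(t))=-af'(t)$ for small $t$, and hence for all $t$. As $\sigma$ is arbitrary, $\sqrt\kappa\,P_p\Phi_\tau(t)=-f'(t)u_\tau$. This gives (4). Q.E.D.

## 4. The Law of Cosines

By lemma 1, $f(R)$ is entire along every geodesic, and by (4) so is $f'(R)^2$. Together these facts allow $f$ to be removed.

**Lemma 3.** *For any point $p$ and geodesic $\gamma$, the function $g(R(p,\gamma(t)))$ extends to an entire function $U$. In the periodic case $U$ has period $2\pi$.*

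**Proof.** Put $k(z)=(\varphi(p),\Phi_\gamma(z))$ and $l(z)=\kappa(P_p\Phi_\gamma(z),P_p\Phi_\gamma(z))$. These functions are entire, and $r(t)=R(p,\gamma(t))$ satisfies

$$f(r)=k,\qquad f'(r)^2=l.\tag{6}$$

We may assume that $r$ is nonconstant. Then $k$ is nonconstant and the zero set $\Sigma$ of $l$ is discrete.

Suppose that two holomorphic germs $r_1,r_2$ at the same point satisfy (6). Then $(r_j')^2=(k')^2/l$, so $r_2=\pm r_1+c$. Since $r_1$ is nonconstant and $f(\pm r_1+c)=f(\pm r_1)$, the constant $c$ is zero or a period. Thus $g(r_1)=g(r_2)$.

On each interval of $(0,\ell)\setminus\Sigma$, the function $r$ is analytic by the inverse function theorem, and $r'=k'/\sqrt l$ for a branch of the root. So $r$ continues along every path in $\mathbb C\setminus\Sigma$, and (6) persists. By the preceding paragraph, all continuations from all the intervals give one single-valued function $U=g(r)$ on $\mathbb C\setminus\Sigma$. It satisfies $Q(U)=k$.

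Suppose $U$ had a pole or an essential singularity at a point of $\Sigma$. Its values near that point would be dense in a neighbourhood of infinity. Since $k$ is locally bounded, $Q$ would be bounded, contrary to Liouville's theorem. So $U$ is entire, and by continuity it equals $g(r)$ on all of $[0,\ell]$.

In the periodic case $k$ and $l$ have period $2\pi$. Translation by $2\pi$ therefore preserves solutions of (6), and $U(z+2\pi)=U(z)$. Q.E.D.

**Lemma 4.** *Let $\sigma,\tau$ leave $p$. Put $a=(u_\sigma,u_\tau)$ and $R=R(\sigma(t_1),\tau(t_2))$. In the nonperiodic case*

$$R^2=t_1^2+t_2^2-2at_1t_2.\tag{7}$$

*In the periodic case there is a constant $b=b(\sigma,\tau)$ such that*

$$\cos^2(R/2)=c_1^2c_2^2+2a\,c_1s_1c_2s_2+b\,s_1^2s_2^2,\tag{8}$$

*where $c_j=\cos(t_j/2)$ and $s_j=\sin(t_j/2)$.*

**Proof.** We begin with a growth estimate in the spirit of Pólya [18]. Let $U$ be any entire function with

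$$|Q(U(z))|\le f(2i|z|).\tag{9}$$

In the disc $|z|<r$ it omits the ray $\{g(iy):y\ge2r\}$, whose endpoint is $\omega=g(2ir)$. Hence, for the appropriate sign, $\sqrt{\pm(U-\omega)}$ has a branch with positive real part. Schwarz's lemma gives

$$|U(z)-\omega|\le|U(0)-\omega|\left(\frac{r+|z|}{r-|z|}\right)^2.$$

In the nonperiodic case take $r=2|z|$. Then $U=O(|z|^2)$, so $U$ is a polynomial of degree at most two. In the periodic case suppose that $U$ has period $2\pi$, and take $r=|z|+1$ with $0\le\operatorname{Re}z\le2\pi$. Then $U=O\big((1+|\operatorname{Im}z|)^2e^{2|\operatorname{Im}z|}\big)$, so $U$ is a trigonometric polynomial of degree at most two.

By (2), the functions of lemma 3 satisfy (9). Thus $D(t_1,t_2)=g(R)$ is an ordinary or trigonometric polynomial of degree at most two in each variable separately. By interpolation it is such a polynomial jointly. The identity

$$Q(D(z_1,z_2))=(\Phi_\sigma(z_1),\Phi_\tau(z_2))$$

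then holds on $\mathbb C^2$. By (2) again, $D(z,c\pm z)$ satisfies (9) for every real $c$, so it too has degree at most two. From (3) we also have

$$D(0,t)=D(t,0)=g(t),\qquad\partial_1D(0,t)=\partial_2D(t,0)=-ag'(t).\tag{10}$$

In the nonperiodic case (10) gives $D=t_1^2+t_2^2-2at_1t_2+bt_1^2t_2^2$. The degree bound for $D(z,z)$ forces $b=0$.

In the periodic case write $D=\sum D_{jk}e^{i(jt_1+kt_2)}$. The degree bound for $D(z,c\pm z)$, valid for all $c$, gives $D_{jk}=0$ when $|j|+|k|>2$. Then (10) gives $D_{\pm2,0}=D_{0,\pm2}=0$. So $(1+D)/2$ is a quadratic form in $(c_1,s_1)$ and in $(c_2,s_2)$. Conditions (10) determine all its coefficients except that of $s_1^2s_2^2$, and give (8). Q.E.D.

## 5. The Algebra of a Periodic Potential

In this section $f$ is periodic. Put $\rho=\cos^2(R/2)$, and let $V$ be the real linear span of the functions $\rho(x,\cdot)$. We denote the function $\rho(x,\cdot)$ simply by $x$. The formula $\langle x,y\rangle=\rho(x,y)$ defines a symmetric bilinear form on $V$. It is nondegenerate, since $\langle x,h\rangle=h(x)$. We do not yet know that it is positive.

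By (8), each geodesic leaving $p$ can be written in $V$ as

$$\gamma(t)=c^2p+cs\,v_\gamma+s^2n_\gamma,\qquad c=\cos(t/2),\ s=\sin(t/2).\tag{11}$$

The coefficients lie in $V$ because they are determined linearly by three values of $\gamma$. Comparing coefficients in (8) gives, for geodesics leaving $p$,

$$\langle p,v_\sigma\rangle=\langle p,n_\sigma\rangle=\langle v_\sigma,n_\tau\rangle=0,\qquad\langle v_\sigma,v_\tau\rangle=2(u_\sigma,u_\tau).\tag{12}$$

Let $V_1(p)=\mathbb Rp$, and let $V_{1/2}(p)$ and $V_0(p)$ be the spans of the $v_\gamma$ and of the $n_\gamma$. These three spaces are mutually orthogonal and span $V$. So their sum is direct and the form is nondegenerate on each. By (12) it is positive definite on $V_{1/2}(p)$. Let $L_p$ be the self-adjoint operator equal to $\lambda$ on $V_\lambda(p)$.

Recall that a *Jordan algebra* is a commutative algebra in which multiplication by $x$ commutes with multiplication by $x^2$. An example is the space $\mathrm{Sym}_2$ of real symmetric $2\times2$ matrices, with $A\circ B=(AB+BA)/2$.

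**Lemma 5.** *The rule $p\circ q=L_pq$ extends to a Jordan product on $V$. The form $C(x,y,z)=\langle x\circ y,z\rangle$ is symmetric, and all commutators of multiplication operators are derivations.*

**Proof.** For a geodesic $\gamma$ leaving $p$, define a linear map $\Theta:\mathrm{Sym}_2\to V$ by

$$\Theta\begin{pmatrix}\alpha&\beta\\ \beta&\delta\end{pmatrix}=\alpha p+\beta v_\gamma+\delta n_\gamma.$$

It sends the projection $\Pi_t$ onto $(c,s)$ to $\gamma(t)$, and $L_p\Theta A=\Theta(\Pi_0\circ A)$. Applying (11) to the reversed geodesic leaving $\gamma(t)$ gives in the same way $L_{\gamma(t)}\Theta A=\Theta(\Pi_t\circ A)$. Hence $L_pq=L_qp$ for all points $p,q$.

If $\sum\alpha_ip_i=0$ in $V$, then $\sum\alpha_iL_{p_i}q=L_q\sum\alpha_ip_i=0$ for every point $q$. So $L$ extends linearly to $V$ and defines a commutative product. The form $C$ is symmetric because the operators $L_x$ are self-adjoint. Each $\Theta$ is a homomorphism, so $v_\gamma^2=p+n_\gamma$.

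We now pass from reflections to derivations to the Jordan identity, a route known from the theory of axial algebras [19, 20].

Put $h(\lambda)=\lambda(\lambda-\frac12)(\lambda-1)$ and $v=v_\gamma$. Differentiate $h(L_{\gamma(t)})=0$ at $t=0$, where the derivative of $L_{\gamma(t)}$ is $L_v/2$. For $x,y$ in the same space $V_\lambda(p)$ we obtain $h'(\lambda)C(v,x,y)=0$, and hence $C(v,x,y)=0$. Also $C(v,p,n)=0$ for $n\in V_0(p)$.

Thus $C$ vanishes on triples of eigenvectors of which an odd number belong to $V_{1/2}(p)$. The reflection

$$S_p=I-8L_p+8L_p^2$$

is $-1$ on $V_{1/2}(p)$ and $+1$ on the other two spaces. It therefore preserves both $C$ and the bilinear form, and is an automorphism.

The automorphisms $S_{\gamma(t)}S_p$ start at the identity, so their derivative at $t=0$ is a derivation. This derivative is

$$4(L_vL_p+L_pL_v-L_v)S_p=4[L_v,L_p].$$

To check the equality, consider a nonzero block of $L_v$ from $V_\mu(p)$ to $V_\lambda(p)$. Exactly one of $\lambda,\mu$ is $\frac12$, and both sides multiply the block by $4(\mu-\lambda)$.

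The vanishing properties of $C$, together with $p\circ n_\gamma=0$, show that $L_{n_\gamma}$ preserves each $V_\lambda(p)$. By (11), $[L_{\gamma(t)},L_p]=cs[L_v,L_p]$. By bilinearity, $\mathcal D=[L_y,L_z]$ is a derivation for all $y,z\in V$.

Since $\mathcal D$ is also skew-adjoint,

$$-\langle x^2,\mathcal Dx\rangle=\langle\mathcal D(x^2),x\rangle=2\langle\mathcal Dx,x^2\rangle.$$

So $\langle\mathcal Dx,x^2\rangle=0$. The symmetry of $C$ now gives

$$\langle[L_x,L_{x^2}]y,z\rangle=\langle[L_y,L_z]x,x^2\rangle=0.$$

By nondegeneracy, $[L_x,L_{x^2}]=0$. Q.E.D.

We shall use the Peirce rules, which hold in every real Jordan algebra [21]. For an idempotent $e$, the algebra is the sum of the eigenspaces $V_1,V_{1/2},V_0$ of $L_e$. The spaces $V_1$ and $V_0$ are subalgebras, and

$$V_1\circ V_0=0,\qquad(V_1+V_0)\circ V_{1/2}\subset V_{1/2},\qquad V_{1/2}\circ V_{1/2}\subset V_1+V_0.$$

Moreover $x^2\circ w=2x\circ(x\circ w)$ for $x\in V_1$ and $w\in V_{1/2}$. In our algebra, therefore, $S_e$ is an automorphism preserving the form for every idempotent $e$.

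**Lemma 6.** *The form on $V$ is positive definite. Every finite subset of $X$ lies in a finite-dimensional subalgebra of $V$ having a unit.*

**Proof.** Call an idempotent $y$ an *atom* if $\langle y,y\rangle=1$, $V_1(y)=\mathbb Ry$, and the form is positive definite on $V_{1/2}(y)$. The points of $X$ are atoms.

Let $y$ be an atom and $v\in V_{1/2}(y)$, with $\langle v,v\rangle=2$. Then $\langle v^2,y\rangle=1$, so $v^2=y+y'$ with $y'\in V_0(y)$. The Jordan identity $(v^2\circ y)\circ v=v^2\circ(y\circ v)$ gives $v^3=v$. Consequently

$$\langle v^2,v^2\rangle=\tfrac12\langle v,v\rangle^2,\tag{13}$$

and by homogeneity (13) holds throughout $V_{1/2}(y)$. Powers in a Jordan algebra associate, so $y'$ is a nonzero idempotent with $y'\circ v=v/2$. Thus $y,v,y'$ span a copy $\mathcal B$ of $\mathrm{Sym}_2$. Each rank-one projection in $\mathcal B$ has the form $S_wy$ for an idempotent $w\in\mathcal B$, and is therefore an atom.

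*Claim: if $e$ is an idempotent and the atom $y$ is not in $V_1(e)$, there is an atom $e'$ with $e\circ e'=0$ and $y\in V_1(e+e')$.*

Write $e=\lambda y+w+n$, with $w\in V_{1/2}(y)$ and $n\in V_0(y)$. The equation $e^2=e$ gives

$$\langle w,w\rangle=2\lambda(1-\lambda),\qquad n\circ w=\tfrac12(1-\lambda)w.$$

If $w=0$, then $\lambda=0$, and we take $e'=y$. Otherwise $0<\lambda<1$. Form $\mathcal B$ from $v=w/\sqrt{\lambda(1-\lambda)}$. Then $q=\lambda y+w+(1-\lambda)y'$ is a rank-one projection in $\mathcal B$, and $e-q$ annihilates $y$ and $v$.

The derivation $[L_v,L_y]$ kills $e-q$ and sends $v$ to $(y'-y)/2$. Applying it to $(e-q)\circ v=0$ shows that $e-q$ annihilates $y'$ as well. So $e$ acts on $\mathcal B$ as $q$ does, and $e'=v^2-q$ has the required properties. This proves the claim.

Start with $e=0$ and apply the claim repeatedly. Any finite subset of $X$ is then contained in $J=V_1(e_1+\dots+e_m)$, for atoms $e_i$ with $e_i\circ e_j=0$ when $i\ne j$. The joint Peirce decomposition is

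$$J=\bigoplus_i\mathbb Re_i\oplus\bigoplus_{i<j}V_{ij},\qquad V_{ij}=V_{1/2}(e_i)\cap V_{1/2}(e_j).$$

Its summands are orthogonal and positive definite. This proves positivity on $V$.

Let $i,j,k$ be distinct, $v\in V_{ij}$ and $w\in V_{jk}$. The Peirce rules give $v\circ w\in V_{ik}$ and

$$v^2=\tfrac12\langle v,v\rangle(e_i+e_j),\qquad v\circ(v\circ w)=\tfrac18\langle v,v\rangle w.\tag{14}$$

So the product $V_{ij}\times V_{jk}\to V_{ik}$ satisfies $\|v\circ w\|^2=\|v\|^2\|w\|^2/8$. It is bijective in either argument when the other is fixed and nonzero. Hence the relation "$i=j$ or $V_{ij}\ne0$" is an equivalence, and $J$ is a direct sum of ideals, one for each class of indices.

Suppose a class contains distinct $i,j,k$. Fix $v_0\in V_{ij}$ and $w_0\in V_{jk}$ of squared norm $8$. The rule

$$(v\circ w_0)\cdot(v_0\circ w)=v\circ w$$

makes $V_{ik}$ a unital algebra on which the positive quadratic form $\|\cdot\|^2/8$ is multiplicative. Such an algebra has dimension at most eight. This is Hurwitz's theorem, in the form of Kaplansky [22], which does not assume finite dimension. So the ideal of this class is finite-dimensional.

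If a class is $\{i,j\}$, the first formula in (14) shows that $e_i$, $e_j$ and any subspace of $V_{ij}$ span a subalgebra. Replace $V_{ij}$ by the span of the components of the given points. The resulting subalgebra of $J$ is finite-dimensional. Q.E.D.

## 6. Construction of the Model

Fix $p\in X$ and put $T=T_p$. The next lemma carries positive definiteness from $X$ to the ambient space.

**Lemma 7.** *Let $W$ be a real symmetric continuous function on $T\times T$, whose restriction to each finite-dimensional subspace extends to an entire function. Suppose that*

$$W(su_\sigma,tu_\tau)=K(\sigma(s),\tau(t))$$

*for all geodesics leaving $p$ and all $s,t$ in their domains. Then $W$ is positive definite on $T$.*

**Proof.** By analytic continuation, $W(su_\sigma,tu_\tau)=(\Phi_\sigma(s),\Phi_\tau(t))$ for all real $s,t$. So $W$ is positive definite on the cone $\Gamma=\{su_\sigma:s\ge0\}$ and on its closure in $T$.

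This closure is convex. Indeed, write a midpoint of $\sigma(\varepsilon s)$ and $\tau(\varepsilon t)$ as $\gamma(\ell)$, with $\gamma$ leaving $p$ and $\ell=O(\varepsilon)$. By (5), the distances from $\ell u_\gamma/\varepsilon$ to $su_\sigma$ and to $tu_\tau$ both tend to $\|su_\sigma-tu_\tau\|/2$. Hence $\ell u_\gamma/\varepsilon\to(su_\sigma+tu_\tau)/2$.

The closure therefore has an interior point in the span of any finitely many directions. At such a point the matrix of mixed Taylor coefficients of $W$ is positive semidefinite, since derivatives are limits of finite differences. The Taylor series converges on the whole span, so $W$ is positive definite there. Q.E.D.

We also need the following classical facts [23, 24]. Consider a finite-dimensional real unital Jordan algebra with a positive definite form for which $\langle x\circ y,z\rangle$ is symmetric.

- It is an orthogonal sum of simple ideals, and each primitive idempotent lies in one of them.
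- A simple ideal other than $\mathbb R$ is a spin factor, an algebra of real, complex or quaternionic Hermitian matrices, or the algebra of $3\times3$ octonionic Hermitian matrices. Its primitive idempotents form, respectively, a sphere, a projective space or the Cayley plane.
- On such an ideal the form is a multiple of $\operatorname{tr}(x\circ y)$. For primitive idempotents this trace is $\cos^2(R/2)$, where $R$ is the distance in the model of diameter $\pi$. Any two of them are rank-one projections in a copy of $\mathrm{Sym}_2$.

**Proof of theorem 1.** There are three cases.

*Case 1: $f$ is not periodic.* For each $x$ choose a representation $x=\sigma(t)$ with $\sigma$ leaving $p$. By (7), the map $x\mapsto tu_\sigma$ is an isometry into the Hilbert space $M=\overline T$. Lemma 7, with $W(u,u')=f(\|u-u'\|)$, shows that $f(R)$ is positive definite on $M$.

*Case 2: $f$ is periodic and $\operatorname{diam}X\le\pi$.* By (12), the assignment $u_\sigma\mapsto v_\sigma$ extends to a linear bijection $v:T\to V_{1/2}(p)$ multiplying norms by $\sqrt2$. With $t=\|u\|$ put

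$$E(u)=p\cos t+\frac{\sin t}{2t}\,v(u)+\frac{1-\cos t}{2t^2}\,v(u)^2.$$

This map is entire on finite-dimensional subspaces. It is continuous on $T$ by (13) and polarization. By (11), $E(tu_\sigma)=\sigma(t)$. So lemma 7 shows that

$$W(u,u')=Q\big(2\langle E(u),E(u')\rangle-1\big)\tag{15}$$

is positive definite on $T$.

Let $Y\subset X$ be finite, containing $p$ and another point. Add to it a midpoint between $p$ and each of its points, and apply lemma 6. All these points are primitive idempotents of the resulting algebra. Points at distance less than $\pi$ are not orthogonal, so all of them lie in one simple ideal.

Let $M_Y$ be the curved model formed by the primitive idempotents of this ideal. Since $\langle p,p\rangle=1$, our form equals the trace form there. Since $\operatorname{diam}X\le\pi$, the inclusion of $Y$ in $M_Y$ is isometric. Every point of $M_Y$ lies with $p$ in a copy of $\mathrm{Sym}_2$, and so equals some $E(u)$. By (15), $f(R)$ is positive definite on $M_Y$.

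Take an ultrafilter on the family of these finite sets that contains $\{Y:Y\supset Y_0\}$ for every $Y_0$. Let $M$ be the metric ultraproduct of the $M_Y$. One of the five types of curved model occurs on a set belonging to the ultrafilter. Ultraproducts of real, complex or quaternionic Hilbert spaces are spaces of the same kind, and the Cayley plane is compact. Hence $M$ is a model of that type. It contains $X$ isometrically, and $f(R)$ is positive definite on it.

*Case 3: $f$ is periodic and $\operatorname{diam}X>\pi$.* We first show that $b=a^2$ in (8). For points of $X$ put

$$\Delta(x,y,z)=\rho(x,y)\rho(y,z)\rho(z,x)-C(x,y,z)^2.$$

If $x=\sigma(t_1)$ and $z=\tau(t_2)$, with $\sigma,\tau$ leaving $y$, then (8), (11) and (12) give

$$\Delta=(b-a^2)(c_1s_1c_2s_2)^2.$$

Suppose $R(x,y)<\pi<R(x,z)$. Then the nonnegative function $\rho(x,\tau(t))$ has an interior zero. So (8), as a quadratic form in $(c_2,s_2)$, is degenerate. Its determinant is $(b-a^2)c_1^2s_1^2$, and therefore $\Delta=0$.

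Thus $\Delta$ vanishes on a product of three balls. In each argument it is a trigonometric polynomial along geodesics. Moving the arguments one at a time along geodesics from the centres of the balls, we obtain $\Delta\equiv0$. So $b=a^2$ for all pairs of geodesics.

Let $S$ be the unit sphere of $\mathbb R\oplus\overline T$, with twice the angle as distance. Put

$$E(u)=\Big(\cos\tfrac t2,\ \tfrac ut\sin\tfrac t2\Big),\qquad t=\|u\|.$$

Formula (8) now reads $\rho(\sigma(t_1),\tau(t_2))=(E(t_1u_\sigma),E(t_2u_\tau))^2$. Lemma 7, with $W=Q(2(E(u),E(u'))^2-1)$, shows that $f(R)$ is positive definite on $S$. The same formula defines a map

$$\iota:X\to S/\{\pm1\}$$

which preserves all distances not exceeding $\pi$.

Pull back the double covering $S\to S/\{\pm1\}$ by $\iota$. Let $X'$ be a component of the resulting covering of $X$, with its length metric. The natural map $X'\to S$ preserves distances less than $\pi/2$. So does the induced map from the geodesic ultrapower $X''$ of $X'$ to the ultrapower of $S$. Geodesics of $X''$ therefore go to great circles traversed at unit speed.

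Suppose $\operatorname{diam}X'\le2\pi$. Then $X'\to S$ is an isometric embedding. If $X'$ covered $X$ twice, each distance in $X$ would be the smaller of the distances to two antipodal lifts, and so at most $\pi$. This is excluded. Thus $X'=X$, and we take $M=S$.

Suppose finally that $\operatorname{diam}X'>2\pi$. Take a geodesic $\gamma$ in $X''$ of length greater than $2\pi$. Every point sufficiently near $\gamma(0)$ is at distance exactly $2\pi$ from some point of $\gamma$. Their images are antipodal, so a neighbourhood of $\gamma(0)$ maps into the great circle of $\gamma$. Hence every geodesic leaving $\gamma(0)$ maps into this circle, and so does all of $X''$.

It follows that $\iota(X)$ lies in one closed geodesic, and small balls in $X$ are isometric to intervals. So $X$ is an interval or a circle. In the first event take $M=\mathbb R$, on which $f$ is positive definite because it is a characteristic function. In the second take $M=X$. Q.E.D.

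## 7. Choice of the Potential in Realizations of the Method

Two realizations of the algorithm are described in [1]. The first stores the misclassified examples and evaluates a prescribed potential. The second is a circuit of perceptron type, which requires a finite sum in (1). We apply theorem 1 to both.

**Theorem 3.** *Let $X$ be a length space, and fix $\alpha>0$.*

*a) With the potential $(\sin\alpha R)/\alpha R$, the algorithm converges for all disjoint finite classes if and only if $X$ embeds isometrically in Euclidean $\mathbb R^3$. With $e^{-\alpha R^2}$, it does so if and only if $X$ embeds isometrically in a Hilbert space.*

*b) Suppose that $f$ is continuous, and that $K=f(R)$ is nonconstant on $X\times X$ and has a real expansion (1) with $N<\infty$ terms. Then $X$ embeds isometrically in the line or in a curved model of dimension at most $N$.*

**Proof of theorem 3.** a) Rescale so that $\alpha=1$. By the proof of theorem 2, convergence implies positive definiteness. Neither function is periodic, so $X$ lies in a Hilbert space on which the potential is positive definite.

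If $(\sin R)/R$ is positive definite on $\mathbb R^n$, it is the characteristic function of a rotation-invariant vector $\xi$ whose coordinates are uniform on $[-1,1]$. Then $\|\xi\|\le1$ and $\mathbf E\|\xi\|^2=n/3$, so $n\le3$.

Conversely, strict positive definiteness gives a separation function for any finite classes, and theorem 1 of [1] applies. The Gaussian is strictly positive definite on Hilbert space. For $(\sin R)/R$ on $\mathbb R^3$, the quadratic form is the mean of $|\sum c_je^{i(\xi,x_j)}|^2$ over the unit sphere. Suppose it vanishes. Choose orthonormal $e,e'$ with the numbers $(e,x_j)$ distinct. The sum vanishes for $\xi=e\sin\theta+e'\cos\theta$ with $\theta$ real, hence with $\theta$ complex. As $\theta\to i\infty$, one nonzero term would dominate the others. So all $c_j=0$.

b) Pass to the ultrapower, where the matrices of $K$ are still positive semidefinite of rank at most $N$. For a geodesic of length $\ell$, Krein's theorem represents $f$ on $[0,\ell]$ by a symmetric measure $m$. If its support contained $N+1$ points, some $N+1$ of the functions $e^{it\xi}$, $0\le t\le\ell$, would be independent in $L^2(m)$. This contradicts the bound on the rank.

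So $f$ is a finite sum of cosines on $[0,\ell]$. By analyticity this sum does not depend on $\ell$, and $K$ is an entire potential. The model constructed in section 6 has dimension at most $\dim T_p\le N$. A flat model of dimension two or more is impossible, because a marginal of a rotation-invariant measure in the plane has no atoms away from zero. Q.E.D.

**Remark 1.** Theorem 1 has a version for discrete spaces. Fix an entire potential, an integer $k$ and $\varepsilon>0$. Then there is an $N$ with the following property. Let a metric space have midpoints up to an error $1/N$, as does a connected graph with edges of length $1/N$. If the potential is positive definite on its subsets of at most $N$ points, then any $k$ points of diameter at most $1/\varepsilon$ can be placed in a model with their distances changed by at most $\varepsilon$.

Otherwise take a counterexample for each $N$, with a base point among the offending $k$ points. The ultralimit is complete and has exact midpoints, so it is a length space, and the potential is positive definite on it. Theorem 1 embeds the limiting configuration in a model, a contradiction. This argument gives no explicit value of $N$.

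**Remark 2.** Both basic assumptions are needed. On any finite metric space the Gaussian is positive definite for large $\alpha$, so some condition such as that of a length space is essential. Nor can "entire" be weakened to "real-analytic", since $1/\cosh R$ is positive definite on the hyperbolic plane [7], which lies in no model. Potentials with complex singularities, such as $1/(1+\alpha R^2)$, and potentials that are not smooth on the diagonal, such as $e^{-\alpha R}$, are not classified here.

## LITERATURE CITED

1. M. A. Aizerman, E. M. Braverman, and L. I. Rozonoer, Theoretical foundations of the potential function method in pattern recognition learning, Avtomatika i Telemekhanika, 25, No. 6 (1964).
2. I. J. Schoenberg, Metric spaces and completely monotone functions, Ann. of Math., 39 (1938); Positive definite functions on spheres, Duke Math. J., 9 (1942).
3. R. Gangolli, Positive definite kernels on homogeneous spaces and certain stochastic processes related to Lévy's Brownian motion of several parameters, Ann. Inst. H. Poincaré B, 3 (1967).
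4. A. Feragen, F. Lauze, and S. Hauberg, Geodesic exponential kernels: when curvature and linearity conflict, Proc. CVPR (2015).
5. S. Jayasumana, R. Hartley, M. Salzmann, H. Li, and M. Harandi, Kernel methods on Riemannian manifolds with Gaussian RBF kernels, IEEE Trans. PAMI, 37 (2015).
6. S. Li, Gaussian kernels on non-simply-connected closed Riemannian manifolds are never positive definite, arXiv:2303.06558.
7. N. Da Costa, C. Mostajeran, J.-P. Ortega, and S. Said, Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach, arXiv:2310.19270.
8. J. A. Little, Manifolds with planar geodesics, J. Differential Geom., 11 (1976); K. Sakamoto, Planar geodesic immersions, Tôhoku Math. J., 29 (1977).
9. K. Sakamoto, Helical immersions into a unit sphere, Math. Ann., 261 (1982).
10. OpenAI, The metric Blaschke theorem, preprint, github.com/openai/math (2026).
11. Z. I. Szabó, The Lichnerowicz conjecture on harmonic manifolds, J. Differential Geom., 31 (1990).
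12. R. W. Cottle, G. J. Habetler, and C. E. Lemke, On classes of copositive matrices, Linear Algebra Appl., 3 (1970).
13. A. Christmann and I. Steinwart, Universal kernels on non-standard input spaces, Proc. NIPS (2010).
14. M. R. Bridson and A. Haefliger, Metric Spaces of Non-Positive Curvature, Springer (1999), Ch. I.5.
15. M. G. Krein, Sur le problème du prolongement des fonctions hermitiennes positives et continues, Dokl. Akad. Nauk SSSR, 26 (1940).
16. E. Lukacs, Characteristic Functions, 2nd ed., Griffin (1970), Ch. 7.
17. J. von Neumann and I. J. Schoenberg, Fourier integrals and metric geometry, Trans. Amer. Math. Soc., 50 (1941).
18. G. Pólya, On an integral function of an integral function, J. London Math. Soc., 1 (1926).
19. J. I. Hall, F. Rehren, and S. Shpectorov, Primitive axial algebras of Jordan type, J. Algebra, 437 (2015).
20. J. Desmet, Solid lines in axial algebras of Jordan type 1/2 and Jordan algebras, arXiv preprint (2024).
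21. K. McCrimmon, A Taste of Jordan Algebras, Springer (2004).
22. I. Kaplansky, Infinite-dimensional quadratic forms admitting composition, Proc. Amer. Math. Soc., 4 (1953).
23. P. Jordan, J. von Neumann, and E. Wigner, On an algebraic generalization of the quantum mechanical formalism, Ann. of Math., 35 (1934); J. Faraut and A. Korányi, Analysis on Symmetric Cones, Oxford (1994), Chs. III–V.
24. U. Hirzebruch, Über Jordan-Algebren und kompakte Riemannsche symmetrische Räume vom Rang 1, Math. Z., 90 (1965).
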